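# Chaining Mutual Information and Evaluating a Process at a Random Index

Claude

*Autonomous unpublished manuscript*

## Abstract

The chained mutual information bound of Asadi, Abbe and Verdú controls a subgaussian process at the output of an algorithm. The bound can be finite even when the process has no continuous version, and it is then unclear which random variable is being bounded. We show that separability does not settle the matter: the bound can fail for a separable process. We then construct, for every subgaussian process, one version for which the bound holds for all algorithms at once. Our main result is a converse, valid on every Polish space and for every randomized algorithm: the output can be stably substituted into all subgaussian processes if and only if, after a change on an event of arbitrarily small probability, it is the endpoint of a chain with finite chained information. As corollaries, we obtain existence criteria for anticipating stochastic integrals.

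## 1 Introduction

### 1.1 Motivation

Let $S$ be the input of an algorithm, and let its output $W$ take values in a bounded metric space $(T,d)$. Let $\{X_t\}_{t\in T}$ be a subgaussian process determined by $S$, such as the generalization error of hypothesis $t$. Take nested finite partitions $\mathcal P_k$ of $T$, for $k\ge k_1$, where $2^{-(k_1-1)}\ge \operatorname{diam}(T)$ and each cell of $\mathcal P_k$ lies in a ball of radius $2^{-k}$. Write $[W]_k$ for the cell containing $W$. For separable processes, Asadi, Abbe and Verdú [1, Theorems 3 and 4] state the bound

$$
\mathbb E[X_W]\le 3\sqrt2\sum_{k\ge k_1}2^{-k}\sqrt{I([W]_k;S)}. \tag{1}
$$

It combines Dudley's inequality [2] with the mutual information bound [3], [4].

The subgaussian condition is unaffected by changing each $X_t$ on a null set. When $T$ is uncountable, such changes can alter $X_W$ with probability one. Each of the two methods behind (1) avoids this difficulty in its own way.

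**A. Continuity.** If Dudley's sum converges, the process has a continuous version, which can be evaluated at any random point.

**B. Absolute continuity.** If $I(W;S)<\infty$, the law of $(S,W)$ has a density with respect to the product of its marginals. By Fubini's theorem, all jointly measurable versions give the same $X_W$.

The right side of (1) can be finite when both A and B fail (Example 2). This raises the question that we study: *what is $X_W$ in that regime, and for exactly which algorithms does it exist?*

### 1.2 This paper

We show that separability does not select the right value of $X_W$. In Example 1, a separable learning problem has generalization error $1$, while the right side of (1) is arbitrarily small. The proof in [1] deduces from separability that the remainder of the chain tends to zero uniformly, and this step needs continuity. Continuity does hold in the main example of [1], and for the uniform metric on losses considered there.

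We then give a version $X^*$ of the process which does not depend on the algorithm, and to which every chain of finite information converges (Theorem 1). In particular, (1) holds for $X^*$.

Conversely, Theorems 2 and 3 show that chaining information is the only way in which an algorithm can give a value to all subgaussian processes. Where it is impossible, there is a single process whose approximations diverge to $+\infty$ at $W$.

### 1.3 Further related literature

Zhou, Tian and Liu [5] replace partitions with Markov chains, and Chu and Raginsky [6] allow general couplings between consecutive approximations. Our definition of a chain, and the estimate for one link, follow these papers. In [5], the convergence $\mathbb E X_{W_k}\to\mathbb E X_W$ is part of the definition of a chain. Here it is a conclusion.

Fernique [7] studied the largest value of $\mathbb E X_W$ when only the law of $W$ is prescribed. Liu [8] characterizes it for Gaussian processes by a rate–distortion integral, assuming a countable index set or, for the upper bound, continuous paths; see also [9]. Tsirelson's natural modifications [10], studied further in [11], can be evaluated at every random index, but they exist only when the index set is small enough. These criteria depend on the index set or on the marginal law of $W$. Example 2 shows that no such criterion can answer our question, since algorithms with the same marginal law fall on both sides of it.

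Theorem 2 is modeled on the Bichteler–Dellacherie characterization of semimartingales, and the first step of its proof is the change of measure used there [12]. The duality between increments and random paths is in the spirit of [13], [14]. Work on anticipating integrals is discussed in Section 4.

### 1.4 Notation

From now on $(T,d)$ is a complete separable metric space, not necessarily bounded, with a base point $t_0$. The input $S$ takes values in a standard Borel space $\mathcal S$. A *process* is a family of measurable functions $X_t=X(t,S)$ of the input. It is *continuous* if $t\mapsto X(t,s)$ is continuous for every $s$. An *algorithm* is a random element $W$ of $T$, jointly distributed with $S$. The probability space may always be enlarged.

Fix finite $\sigma$-fields $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ which generate the $\sigma$-field of $\mathcal S$. After discarding a null set, all their atoms have positive probability. Logarithms are natural, and
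$$\|\xi\|_{\psi_2}\triangleq\inf\{a>0:\mathbb E e^{\xi^2/a^2}\le2\}.$$

## 2 Main results

**Definition 1 (Subgaussian process).** A process is *subgaussian* if $\mathbb E X_t=0$ and $\mathbb E e^{\lambda(X_t-X_u)}\le e^{\lambda^2d^2(t,u)/2}$ for all $t,u\in T$ and $\lambda\in\mathbb R$.

**Definition 2 (Canonical version).** Let $X^{(m)}_t\triangleq\mathbb E[X_t|\mathcal F_m]$. The *canonical version* of $X$ is
$$X^*(t,s)\triangleq\lim_{m\to\infty}X^{(m)}(t,s)$$
where this limit exists and is finite, and $0$ elsewhere.

If $X$ is subgaussian, then $X^{(m)}$ is subgaussian by Jensen's inequality, and it is Lipschitz in $t$ because $\mathcal F_m$ is finite. Hence $X^*$ is jointly measurable. By martingale convergence, $X_t^*=X_t$ a.s. for each $t$.

**Definition 3 (Chained information).** A *chain* for $W$ is a sequence of algorithms $W_0=t_0,W_1,W_2,\dots$ which converges a.s. to $W$. Its $k$th *link* is $L_k\triangleq(W_{k-1},W_k)$. Let
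$$d_k\triangleq d(W_{k-1},W_k),\qquad D_k\triangleq D(P_{S|L_k}\|P_S).$$
Thus $D_k$ is a function of $L_k$, and $\mathbb E D_k=I(L_k;S)$. The *chained information* of the chain is
$$
\sum_{k\ge1}\mathbb E\big[d_k\sqrt{1+D_k}\big], \tag{2}
$$
with $0\cdot\infty=0$. We call $W$ *chainable* if for every $\epsilon>0$ there is an algorithm $W'$ with $\mathbb P[W'\ne W]\le\epsilon$ which has a chain with finite chained information.

**Theorem 1.** *Let $X$ be a subgaussian process and $W$ a chainable algorithm.*

*(a) Let $(\mathcal G_n)$ be increasing $\sigma$-fields on $\mathcal S$. Let $X^n$ be continuous processes such that, for each $t$, $X^n_t=\mathbb E[X_t|\mathcal G_n]\to X_t$ a.s. Then $X^n_W\to X^*_W$ a.s.*

*(b) If $X^n$ are subgaussian and $X^n_t\to X_t$ in probability for each $t$, then $(X^n)^*_W\to X^*_W$ in probability.*

*(c) For every chain for $W$ with finite chained information, $X^*_{W_k}\to X^*_W$ a.s. and in $L^1$. Moreover,*
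$$
\mathbb E[X^*_W]\le\sum_{k\ge1}\mathbb E\big[d_k\sqrt{2D_k}\big],\qquad 
\mathbb E|X^*_W-X_{t_0}|\le\sum_{k\ge1}\mathbb E\big[d_k\sqrt{2(D_k+\log2)}\big].
$$

By (a), the value $X^*_W$ does not depend on the choice of $(\mathcal F_m)$. Taking $X^n=X$ shows that $X^*_W=X_W$ a.s. when $X$ is continuous.

**Corollary 1.** *If the right side of (1) is finite, then $W$ is chainable and (1) holds with $X^*$ in place of $X$.*

*Proof.* Follow $t_0$ by the centers of the balls containing $[W]_{k_1},[W]_{k_1+1},\dots$. The link ending at level $k$ is a function of $[W]_k$ and has length at most $3\cdot2^{-k}$. Apply Jensen's inequality, data processing and Theorem 1(c). ∎

**Remark 1.** Completeness of $T$ is not used in Theorem 1 or Corollary 1. The form of (1) with $I([W]_k;X_T)$ follows by taking for $S$ the values of $X$ on a countable dense set.

The next theorem is our main result.

**Theorem 2.** *For every algorithm $W$, the following are equivalent.*

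*(a) $W$ is chainable.*

*(b) For every subgaussian process $X$, the sequence $X^{(m)}_W$ converges a.s. to a finite limit.*

*(c) Whenever $X^n$ are continuous subgaussian processes with $X^n_t\to0$ in probability for each $t$, we have $X^n_W\to0$ in probability.*

*(d) The family $\{X_W-X_{t_0}: X\text{ continuous and subgaussian}\}$ is bounded in probability.*

Statement (c) says that $X_W$ does not depend on how the process is approximated. Statement (d) says that some tail bound for $X_W-X_{t_0}$, however weak, follows from the subgaussian assumption. Neither mentions information or chains.

In fact, every algorithm splits into a chainable part and a part on which a single process blows up.

**Theorem 3.** *For every algorithm $W$ there are a measurable set $A\subseteq\mathcal S\times T$ and a subgaussian process $X$, with $X_{t_0}=0$, such that:*

*(a) the algorithm which outputs $W$ if $(S,W)\in A$, and $t_0$ otherwise, is chainable;*

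*(b) $X^{(m)}_W\to+\infty$ a.s. on the event $(S,W)\notin A$.*

We now give two examples. The first shows that a change of version is needed.

**Example 1.** Let the training set be one uniform point $S=Z$ of $[0,1]$. Let $T$ consist of the singletons and the proper dyadic subintervals of $[0,1]$. Dyadic intervals are taken half-open, except that those ending at $1$ are closed. With the loss $\ell(h_t,z)=\mathbf 1\{z\notin t\}$, the generalization error is
$$X_t=\mathbf 1\{Z\in t\}-|t|.$$

Let $x_t$ be the left endpoint of $t$. Let $r_t$ be the least $r\ge0$ such that $\mathbb Ee^{\lambda X_t}\le e^{\lambda^2r^2/2}$ for all real $\lambda$. Then $r_t=0$ for singletons. For intervals, $r_t>0$ and $r_t^2=O(1/\log(1/|t|))$ by the Kearns–Saul inequality [15]. Fix an integer $q\ge4$ and define
$$d(t,u)\triangleq2^{-q}|x_t-x_u|+r_t+r_u\qquad(t\ne u).$$
This makes $T$ a compact metric space, and $X$ is subgaussian by Hölder's inequality. The process is also separable. Indeed, the dyadic intervals $t_j$ shrinking to a point $z$ satisfy $t_j\to\{z\}$ and $X_{t_j}\to X_{\{z\}}$, for every value of $Z$.

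To define $\mathcal P_k$, put each of the finitely many $t$ with $r_t>2^{-k-1}$ in its own cell. Group the remaining $t$ according to the dyadic interval of length $\min\{1,2^{q-k-1}\}$ which contains $x_t$. These partitions are nested, and each cell lies in a ball of radius $2^{-k}$.

Let the algorithm memorize its input, so that $W=\{Z\}$. Then $X_W=1$. However, $H([W]_k)=(k+1-q)_+\log2$, so the right side of (1) is at most
$$3\sqrt{2\log2}\;2^{-q}\sum_{i\ge0}2^{-i}\sqrt{i+1}<10\cdot2^{-q}<1.$$
Thus (1) fails, as does its form with $I([W]_k;X_T)$. The canonical value is $X^*_W=0$. To apply (1) to an actual generalization error, one must therefore check that $X_W=X^*_W$, for instance by continuity of the loss.

**Example 2.** Let $S=(G_i)_{i\ge1}$ be independent standard normal variables, and let $X_t=\sum_it_iG_i$ be the canonical Gaussian process on
$$T=\prod_{i\ge1}\{-i^{-\alpha},i^{-\alpha}\}\subset\ell^2,\qquad\alpha>\tfrac12.$$
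Fix $\beta\ge0$. Independently for each $i$, the algorithm gives its coordinate $W(i)$ the sign of $G_i$ with probability $i^{-\beta}$, and a fair random sign otherwise. This is an infinite-dimensional analogue of the noisy maximizer in [1].

Here $\sup_tX_t=\sum_ii^{-\alpha}|G_i|$ and $I(W;S)\asymp\sum_ii^{-2\beta}$. Let $\mathcal P_k$ record the first $n_k$ coordinates, where $n_k^{1/2-\alpha}\asymp2^{-k}$. Then $I([W]_k;S)\le\sum_{i\le n_k}i^{-2\beta}$. For $\beta<1/2$, the $k$th term of (1) is $O(n_k^{1-\alpha-\beta})$. For $\beta\ge1/2$, it is $O(2^{-k}\sqrt k)$. So (1) is finite whenever $\alpha+\beta>1$.

The terms of $\sum_iW(i)G_i$ are independent, with summable variances and with means $\sqrt{2/\pi}\,i^{-\alpha-\beta}$. If $\alpha+\beta\le1$, the series diverges to $+\infty$ a.s., and Theorem 1(a) shows that $W$ is not chainable. In all cases, $W$ is uniform on $T$.

Table 1: Ranges of the parameters in Example 2

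| Property | Range |
|---|---|
| Bounded sample paths | $\alpha>1$ |
| Finite mutual information | $\beta>1/2$ |
| $W$ is chainable | $\alpha+\beta>1$ |
| $\sum_iW(i)G_i$ converges a.s. | $\alpha+\beta>1$ |

**Remark 2.** Theorem 2 would be false if (2) were replaced by the sum in (1). Let $T=\prod_{j\ge1}\{0,\dots,n_j\}$ with $n_j=\lceil e^{4^j/j}\rceil$, where two sequences which first differ at $j$ have distance $2^{-j}$. Let $W=S$ have independent coordinates. Each $S(j)$ is nonzero with probability $1/(j+1)$, and is then uniform on $\{1,\dots,n_j\}$.

Truncation after $k$ coordinates gives a chain with $d_k=2^{-k}\mathbf 1\{S(k)\ne0\}$ and $D_k=O(4^k/k)$. Its terms in (2) are $O(k^{-3/2})$, so $W$ is chainable.

Now let $\mathbb P[W'=W]>0$, and put $q_k=\mathbb P[W'(k)=S(k)\ne0]\le1/k$. For any admissible partitions, $[W']_{k+1}$ determines $W'(k)$. Data processing gives $I([W']_{k+1};S)+\log2\ge q_k\log n_k$. Therefore
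$$2^{-k}\sqrt{I([W']_{k+1};S)+\log 2}\ge\sqrt{q_k/k}\ge q_k.$$
Almost surely, infinitely many $S(k)$ are nonzero. Hence $\sum_kq_k=\infty$, and the sum in (1) diverges for $W'$.

## 3 Proof outline

Complete proofs are in the appendix.

For Theorem 1, we expand each continuous approximation along the chain:
$$X^{(m)}_W=X^{(m)}_{t_0}+\sum_{k\ge1}\big(X^{(m)}_{W_k}-X^{(m)}_{W_{k-1}}\big).$$
By Doob's inequality, the supremum over $m$ of an increment still has subgaussian tails. The chained information therefore dominates the series uniformly in $m$, and we may let $m\to\infty$ term by term. The left side does not involve the chain, and the limit of the right side does not involve the approximation. So the common value depends on neither.

The main task is to construct a chain from statement (d) of Theorem 2. This takes four steps.

1. A minimax argument changes $W$ on a small event so that $\mathbb E X_W$ is bounded uniformly over processes.
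2. This boundedness forces continuity of $X\mapsto\mathbb EX_W$ under pointwise convergence in probability. Otherwise, we could add many processes supported on rarer and rarer events. Their values at $W$ would add up, while the subgaussian norm of the sum would stay bounded.
3. Continuity lets us approximate $W$, uniformly over processes, by algorithms with finitely many inputs and outputs.
4. Finite-dimensional duality joins consecutive approximations by a flow. Running the flow slowly turns it into a chain whose links reveal only the intended information.

## 4 Additional result: anticipating stochastic integrals

Let $H$ be a separable Hilbert space. An *isonormal* process on $H$ is a centered Gaussian process with $\mathbb E[X_tX_u]=\langle t,u\rangle$. For $H=L^2[0,1]$ it is the Wiener integral. A random integrand $W$ is *universally Ogawa integrable* if the series (3) below converges in probability for every orthonormal basis, with a sum which does not depend on the basis [16].

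Classical criteria for this use Malliavin derivatives or trace conditions [17], and the property can fail for simple integrands [18]. The following criterion allows $W$ to be a merely measurable, randomized function of the noise.

**Corollary 2.** *Let $X$ be isonormal on $H$, and let $W$ be chainable in $H$. For every orthonormal basis $(e_i)$,*
$$
\sum_{i\ge1}\langle W,e_i\rangle X_{e_i}=X^*_W\qquad\text{a.s.} \tag{3}
$$

*Proof.* The process $\sum_{i\le n}\langle t,e_i\rangle X_{e_i}$ is continuous and equals $\mathbb E[X_t|X_{e_1},\dots,X_{e_n}]$. Apply Theorem 1(a). ∎

We can also substitute an anticipating parameter into an Itô integral. This is classically done under a continuity criterion for the parametrized integral [17], or under Jacod's absolute continuity condition [19]. These are the situations A and B of the introduction.

Let $B$ be a Brownian motion with respect to a filtration on $\mathcal S$. For $v\in L^2[0,1]$, define the forward Riemann sums
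$$R_n(v)\triangleq\sum_{i=1}^{n-1}\Big(n\int_{(i-1)/n}^{i/n}v(r)\,dr\Big)\big(B_{(i+1)/n}-B_{i/n}\big).$$

**Corollary 3.** *Let $v_t$, $t\in T$, be predictable processes on $[0,1]$. Assume that $v_{t_0}=0$ and that $\|v_t-v_u\|_{L^2[0,1]}\le d(t,u)$ for all $t,u$ and all outcomes. Let $X_t=\int_0^1v_t\,dB$. If $W$ is chainable, then $R_n(v_W)\to X^*_W$ in probability.*

*Proof.* We have $R_n(v_t)=\int_0^1A_nv_t\,dB$, where $A_n$ averages over blocks and delays by one block. The operators $A_n$ are contractions of $L^2[0,1]$, preserve predictability, and converge strongly to the identity. The exponential supermartingale inequality shows that $X$ and $t\mapsto R_n(v_t)$ are subgaussian. The latter process is continuous, and $R_n(v_t)\to X_t$ in $L^2$ by the Itô isometry. Apply Theorem 1(b). ∎

## 5 Conclusion

Finiteness of chained information makes the value of a subgaussian process at the output of an algorithm well defined, and the bound of [1] holds for that value. Up to events of small probability, the condition is also necessary. The necessity concerns the class of all subgaussian processes. A particular process may still have a value at a non-chainable output because of additional structure, such as linearity or adaptedness.

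---

# Appendix

Section A collects standard estimates. Section B proves Theorem 1. Section C constructs a chain from boundedness in probability, and Section D deduces Theorems 2 and 3.

## A Preliminaries

For a process which is not necessarily centered, let
$$\|X\|\triangleq\sup_{t\ne u}\frac{\|X_t-X_u\|_{\psi_2}}{d(t,u)}.$$
Taking absolute values or conditional expectations does not increase $\|X\|$. A subgaussian process satisfies $\|X\|\le2$. Conversely, suppose that $\|X\|\le1$ and $X_{t_0}=0$. Then $\|X_t-X_u\|_{L^2}\le d(t,u)$, and $c_0(X_t-\mathbb EX_t)$ is subgaussian for a universal constant $c_0>0$ [20, Chapter 2].

**Lemma 1.** *If $(\mathcal G_n)$ is increasing, then $\big\|\sup_n|\mathbb E[\xi|\mathcal G_n]|\big\|_{\psi_2}\le\sqrt3\,\|\xi\|_{\psi_2}$.*

*Proof.* Assume that $\|\xi\|_{\psi_2}=1$, and let $M$ be the supremum. Doob's $L^2$ inequality for the submartingale $\exp(\mathbb E[\xi|\mathcal G_n]^2/2)$ gives $\mathbb Ee^{M^2}\le4\,\mathbb Ee^{\xi^2}\le8$. Hence $\mathbb Ee^{M^2/3}\le2$. ∎

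**Lemma 2.** *Consider a chain with finite chained information.*

*(a) Let $\xi(u,v,s)$ be jointly measurable, with $\xi(u,u,\cdot)=0$ and $\|\xi(u,v,S)\|_{\psi_2}\le a\,d(u,v)$ for all $u,v$. Then*
$$\mathbb E[\xi(L_k,S)^2|L_k]^{1/2}\le a\,d_k\sqrt{1+D_k}.$$

*(b) Let $N\subseteq\mathcal S\times T$ be measurable, with $\mathbb P[(S,t)\in N]=0$ for every $t$. Then $\mathbb P[(S,W_k)\in N]=0$ for every $k$.*

*Proof.* We use the variational inequality
$$\mathbb E_Q f\le D(Q\|P_S)+\log\mathbb E e^{f(S)}. \tag{4}$$
For (a), fix $u\ne v$, and take $Q=P_{S|L_k=(u,v)}$ and $f=\xi(u,v,\cdot)^2/(a\,d(u,v))^2$.

For (b), use induction on $k$, starting from $W_0=t_0$. On $\{d_k=0\}$ we have $W_k=W_{k-1}$. On $\{d_k>0\}$ we have $D_k<\infty$ a.s., so $P_{S|L_k}\ll P_S$. Hence, on that event, $(S,W_k)\in N$ has conditional probability zero given $L_k$. ∎

## B The canonical value

*Proof of Theorem 1.* Parts (a) and (b) assert convergence a.s. and in probability. By Definition 3, it suffices to prove them when $W$ itself has a chain with finite chained information. Fix such a chain, and write $\Delta_kY\triangleq Y_{W_k}-Y_{W_{k-1}}$.

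Let $X^n$ be as in (a). Since $X^n$ is continuous and $W_k\to W$,
$$X^n_W=X^n_{t_0}+\sum_{k\ge1}\Delta_kX^n. \tag{5}$$
By Lemma 1 and Lemma 2(a),
$$\sum_{k\ge1}\mathbb E\sup_n|\Delta_kX^n|\le2\sqrt3\sum_{k\ge1}\mathbb E\big[d_k\sqrt{1+D_k}\big]<\infty. \tag{6}$$
Apply Lemma 2(b) to the set where $X^n(t,s)$ does not converge to $X^*(t,s)$. It shows that $\Delta_kX^n\to\Delta_kX^*$ a.s. for each $k$. By (6), we may pass to the limit term by term in (5):
$$\lim_{n\to\infty}X^n_W=X_{t_0}+\sum_{k\ge1}\Delta_kX^*\qquad\text{a.s.}$$
The series converges absolutely, a.s. and in $L^1$. For the particular choice $X^n=X^{(n)}$, the left side is $X^*_W$ by definition. Therefore
$$X^*_W=X_{t_0}+\sum_{k\ge1}\Delta_kX^*. \tag{7}$$
This proves (a) and the convergence in (c).

Now apply (4), given $L_k=(u,v)$, to $f=\lambda(X^*_v-X^*_u)$ and to $f=\lambda|X^*_v-X^*_u|$. Optimizing over $\lambda>0$ gives
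$$\mathbb E[\Delta_kX^*|L_k]\le d_k\sqrt{2D_k},\qquad\mathbb E\big[|\Delta_kX^*|\,\big|L_k\big]\le d_k\sqrt{2(D_k+\log2)}.$$
Together with (7), this proves the inequalities in (c).

For (b), let $Y^n=(X^n)^*-X^*$, so that $\|Y^n\|\le4$. By (7),
$$\mathbb E|Y^n_W-Y^n_{t_0}|\le\sum_{k\ge1}\mathbb E\Big[\mathbb E\big[|\Delta_kY^n|\,\big|L_k\big]\Big].$$
Fix a value $(u,v)$ of $L_k$ with $u\ne v$ and $D_k<\infty$. By absolute continuity, $Y^n_v-Y^n_u\to0$ in probability under $P_{S|L_k=(u,v)}$. By Lemma 2(a), its $L^2$ norm under this law is at most $4d_k\sqrt{1+D_k}$. So the inner expectation tends to zero, and dominated convergence shows that the whole sum does too. Since $Y^n_{t_0}\to0$ in probability, (b) follows. ∎

## C Constructing a chain

Let $\mathcal B$ be the set of processes $X$ with $X_{t_0}=0$ and $\|X\|\le1$ for which there is an $m$ such that every $X_t$ is $\mathcal F_m$-measurable. This set is convex and symmetric, and it is closed under $X\mapsto|X|$. If $p_m$ is the least probability of an atom of $\mathcal F_m$, then the paths of such a process are $(1/p_m)$-Lipschitz.

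For a linear functional $\Lambda$ on the span of $\mathcal B$, let $\mathsf N(\Lambda)\triangleq\sup_{X\in\mathcal B}\Lambda(X)$. For an algorithm $V$ with values in a compact set, let $\Lambda_V(X)\triangleq\mathbb E X_V$.

**Proposition 1.** *If $\{X_W:X\in\mathcal B\}$ is bounded in probability, then $W$ is chainable.*

The next four lemmas carry out the four steps of Section 3.

**Lemma 3.** *Under the assumption of Proposition 1, for every $\epsilon>0$ there is an algorithm $V$ with values in a compact set $K$ such that $\mathbb P[V\ne W]\le\epsilon$ and $\mathsf N(\Lambda_V)<\infty$.*

*Proof.* Choose a compact set $K\ni t_0$ with $\mathbb P[W\notin K]\le\epsilon/2$. Choose $c>0$ such that $\mathbb P[X_W>c]\le\epsilon/2$ for all $X\in\mathcal B$. The set
$$\Theta\triangleq\{\theta\in L^\infty(P_{S,W}):0\le\theta\le\mathbf 1\{W\in K\},\ \mathbb E\theta\ge1-\epsilon\}$$
is convex and weak-$*$ compact. The function $\mathbb E[\theta X_W]$ is bilinear, and it is weak-$*$ continuous in $\theta$.

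For each $X\in\mathcal B$, the choice $\theta=\mathbf 1\{W\in K,\ X_W\le c\}$ belongs to $\Theta$ and gives $\mathbb E[\theta X_W]\le c$. By the minimax theorem [21], a single $\theta\in\Theta$ satisfies this bound for all $X\in\mathcal B$. Let $V=W$ with conditional probability $\theta(S,W)$, and let $V=t_0$ otherwise. Then $\Lambda_V(X)=\mathbb E[\theta X_W]\le c$. ∎

In the next two lemmas, $V$ and $K$ are as in Lemma 3.

**Lemma 4.** *If $X^n\in\mathcal B$ and $X^n_t\to0$ in probability for each $t\in K$, then $\mathbb E|X^n_V|\to0$.*

*Proof.* The maps $t\mapsto X^n_t$ are $1$-Lipschitz into $L^2$, and $K$ is compact. So the convergence in probability is uniform over $t\in K$. Suppose that the conclusion fails. After passing to a subsequence, $\mathbb E|X^n_V|\ge2\eta>0$ for all $n$.

We choose constants $C_j$ and indices $n_j$ recursively. Let $M_i$ be a deterministic Lipschitz constant for the paths of $X^{n_i}$. Set
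$$C_j\triangleq j+\sum_{i<j}(M_i+C_i),$$
and then choose $n_j$ such that $\sup_{t\in K}\mathbb P[|X^{n_j}_t|>\eta]\le e^{-C_j^2}$. Define
$$Y^j_t\triangleq\big(|X^{n_j}_t|-\eta-C_j\,d(t,K)\big)_+.$$
Then $Y^j_{t_0}=0$, and $\mathbb EY^j_V\ge\eta$ because $V\in K$.

For $t\in T$, let $t'$ be a nearest point of $K$. If $Y^j_t>0$, then either $|X^{n_j}_{t'}|>\eta$ or $|X^{n_j}_t-X^{n_j}_{t'}|>C_jd(t,t')$. Hence
$$\mathbb P[Y^j_t>0]\le3e^{-C_j^2}\qquad\text{for all }t\in T.$$

Fix $t\ne u$, and let
$$\xi_j\triangleq\frac{|X^{n_j}_t-X^{n_j}_u|}{d(t,u)},\qquad\rho_j\triangleq\frac{|Y^j_t-Y^j_u|}{d(t,u)},\qquad E_j\triangleq\{\rho_j>0\}.$$
We have $\rho_j\le\xi_j+C_j\le M_j+C_j$ and $\mathbb P[E_j]\le6e^{-C_j^2}$. Fix $J$. If $j$ is the largest index not exceeding $J$ for which $E_j$ occurs, then the choice of $C_j$ gives $\sum_{i\le J}\rho_i\le\xi_j+2C_j$.

Since $(\xi_j+2C_j)^2/32\le\xi_j^2/2+C_j^2/4$ and $\mathbb Ee^{\xi_j^2}\le2$, the Cauchy–Schwarz inequality gives
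$$
\mathbb E\exp\Big(\frac1{32}\Big(\sum_{i\le J}\rho_i\Big)^2\Big)
\le1+\sum_{j\ge1}e^{C_j^2/4}\,\mathbb E\big[e^{\xi_j^2/2}\mathbf 1_{E_j}\big]
\le1+\sqrt{12}\sum_{j\ge1}e^{-j^2/4}<8.
$$
By Jensen's inequality, $\|\sum_{i\le J}\rho_i\|_{\psi_2}\le\sqrt{96}<10$. Therefore $(Y^1+\dots+Y^J)/10\in\mathcal B$. It follows that $\mathsf N(\Lambda_V)\ge J\eta/10$ for every $J$, which is a contradiction. ∎

Call a Markov kernel $\kappa$ from $\mathcal S$ to $T$ *finite* if it is supported on one finite subset of $T$ and is $\mathcal F_m$-measurable for some $m$. Write $\Lambda_\kappa(X)\triangleq\mathbb E\sum_t\kappa(t|S)X_t$.

**Lemma 5.** *For every $\eta>0$ there is a finite kernel $\kappa$ with $\mathsf N(\Lambda_V-\Lambda_\kappa)\le\eta$.*

*Proof.* We first show that
$$\lim_{m\to\infty}\ \sup_{X\in\mathcal B}\Lambda_V\big(X-X^{(m)}\big)=0. \tag{8}$$
Otherwise, there are $m_j\to\infty$, $X^j\in\mathcal B$ and $b>0$ such that the processes
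$$U^j\triangleq\tfrac12\big(X^j-(X^j)^{(m_j)}\big)\in\mathcal B$$
satisfy $\Lambda_V(U^j)\ge b$. For each $t$, the variables $U^j_t$ are bounded in $L^2$, and $U^j_t$ is orthogonal to $L^2(\mathcal F_{m_j})$. So they converge weakly to zero.

Let $(t_i)_{i\ge1}$ be dense in $K$. Then $(2^{-i}U^j_{t_i})_{i\ge1}$ converges weakly to zero in the Hilbert space $\ell^2(L^2)$. By Mazur's lemma, there are finite convex combinations of the $U^j$ which tend to zero in $L^2$ at every $t_i$, and hence at every $t\in K$. These combinations lie in $\mathcal B$, and $\Lambda_V$ is at least $b$ on each of them. This contradicts Lemma 4, and (8) follows.

Choose $m$ such that the supremum in (8) is at most $\eta/2$. Choose a Borel map $\pi:K\to K$ with finite range such that $d(t,\pi(t))\le\eta p_m/2$. Let $\kappa$ be the conditional law of $\pi(V)$ given the atom of $\mathcal F_m$ which contains $S$. For $X\in\mathcal B$,
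$$\Lambda_\kappa(X)=\Lambda_\kappa(X^{(m)})=\mathbb EX^{(m)}_{\pi(V)}.$$
This differs from $\Lambda_V(X^{(m)})$ by at most $\eta/2$. ∎

**Lemma 6.** *Let $\kappa,\kappa'$ be finite kernels and $\eta>0$. There is a finite sequence of algorithms, Markov conditionally on $S$, whose first and last conditional laws are $\kappa$ and $\kappa'$, and whose links satisfy*
$$\sum_k\mathbb E\big[d_k\sqrt{1+D_k}\big]\le4\,\mathsf N(\Lambda_{\kappa'}-\Lambda_\kappa)+\eta.$$

*Proof.* Let $\Lambda=\Lambda_{\kappa'}-\Lambda_\kappa$, and choose $m$ such that both kernels are $\mathcal F_m$-measurable. All functions of $S$ in this proof are $\mathcal F_m$-measurable.

*Reduction to a finite set.* Let $F\subseteq T$ be a finite set containing $t_0$ and both supports. Let $\mathsf N_F$ be the maximum of $\Lambda(X)$ over processes indexed by $F$ with $X_{t_0}=0$ and $\|X\|\le1$. We can choose $F$ such that $\mathsf N_F\le\mathsf N(\Lambda)+\eta/8$.

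Indeed, suppose otherwise, and consider the compact product space of $\mathcal F_m$-measurable processes on $T$ with $|X_t|\le d(t,t_0)/p_m$. For each $F$, the processes which satisfy the increment constraints on $F$ and have $\Lambda(X)\ge\mathsf N(\Lambda)+\eta/8$ form a nonempty closed set. These sets have the finite intersection property. A common point would belong to $\mathcal B$, contradicting the definition of $\mathsf N(\Lambda)$.

*A flow.* Let $\|f\|_*\triangleq\sup\{\mathbb E[f\xi]:\|\xi\|_{\psi_2}\le1\}$. The map
$$X\mapsto\big((X_v-X_u)/d(u,v)\big)_{u,v\in F,\ u\ne v}$$
is an isometry into an $\ell^\infty$-sum of finite-dimensional $\psi_2$ spaces. By the Hahn–Banach theorem, there are functions $f_{uv}$ such that
$$\Lambda(X)=\sum_{u\ne v}\mathbb E[f_{uv}(X_v-X_u)],\qquad\sum_{u\ne v}d(u,v)\|f_{uv}\|_*=\mathsf N_F.$$
Replace $f_{uv}$ by $f_{uv}^++f_{vu}^-$. This preserves the first identity, makes the functions nonnegative, and at most doubles the second sum. Testing the first identity on a single index and a single atom gives
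$$\kappa'(\cdot|s)-\kappa(\cdot|s)=\sum_{u\ne v}f_{uv}(s)(\delta_v-\delta_u)$$
away from $t_0$. The identity also holds at $t_0$, because both sides have total mass zero.

*Splitting the flow into events.* Write a nonnegative $f$ as $\sum_ia_i\mathbf 1_{E_i}$, where $a_i>0$ and the $E_i$ are its nonempty superlevel sets. List the atoms of $\mathcal F_m$ in decreasing order of $f$. Assign to them consecutive subintervals of $(0,1)$, with lengths equal to their probabilities. On each atom, let $\zeta$ be the average of $\sqrt{\log(e/x)}$ over its interval.

By Jensen's inequality, $\mathbb Ee^{\zeta^2/4}\le\int_0^1(e/x)^{1/4}dx<2$, so $\|\zeta\|_{\psi_2}\le2$. Hence
$$\sum_ia_i\mathbb P[E_i]\sqrt{\log(e/\mathbb P[E_i])}\le\mathbb E[f\zeta]\le2\|f\|_*.$$
Applying this to each $f_{uv}$ gives a finite list of *moves* $(u_i,v_i,E_i,a_i)$, with $u_i\ne v_i$, such that
$$\kappa'(\cdot|s)-\kappa(\cdot|s)=\sum_ia_i\mathbf 1_{E_i}(s)(\delta_{v_i}-\delta_{u_i}), \tag{9}$$
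$$\sum_ia_i\,d(u_i,v_i)\,\mathbb P[E_i]\sqrt{\log(e/\mathbb P[E_i])}\le4\mathsf N_F. \tag{10}$$

*Running the flow.* Let $\nu$ be uniform on $F$, and let $0<\gamma<1$. The first link goes from $\kappa$ to $(1-\gamma)\kappa+\gamma\nu$. The last link goes from $(1-\gamma)\kappa'+\gamma\nu$ to $\kappa'$. For both, we use maximal couplings on each atom of $\mathcal F_m$. Each of these two links has nonzero length with probability at most $\gamma$, and has $D_k\le\log(1/p_m)$. For small $\gamma$, they contribute at most $\eta/2$ in total.

Between them, we go through the list of moves $n$ times, using one link for each move. Move $i$ does nothing unless $S\in E_i$ and the current position is $u_i$. In that case, the position jumps to $v_i$ with probability
$$\frac{(1-\gamma)a_i/n}{\mathbb P[\text{current position}=u_i\mid S]}.$$
By (9), the conditional law after $l$ complete rounds is $(1-\gamma)\big(\kappa+\frac ln(\kappa'-\kappa)\big)+\gamma\nu$. Within a round, the mass at any point changes by at most $\sum_ia_i/n$. So all the jump probabilities are at most one if $2\sum_ia_i/n\le\gamma/|F|$.

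For a link $L$ which performs move $i$,
$$\mathbb P[L=(u_i,v_i)\mid S]=\frac{(1-\gamma)a_i}{n}\mathbf 1_{E_i}(S),$$
and every other value of $L$ has length zero. Given $L=(u_i,v_i)$, the law of $S$ is therefore $P_S$ conditioned on $E_i$. Its divergence from $P_S$ is $\log(1/\mathbb P[E_i])$, which does not depend on $n$. By (10), these links contribute at most $4\mathsf N_F\le4\mathsf N(\Lambda)+\eta/2$ in total. ∎

*Proof of Proposition 1.* Given $\epsilon>0$, take $V$ from Lemma 3. Let $\kappa_0=\delta_{t_0}$, so that $\Lambda_{\kappa_0}=0$. By Lemma 5, choose finite kernels $\kappa_j$ with $\mathsf N(\Lambda_V-\Lambda_{\kappa_j})\le2^{-j}$ for $j\ge1$. Then
$$\sum_{j\ge1}\mathsf N(\Lambda_{\kappa_j}-\Lambda_{\kappa_{j-1}})<\infty.$$

Join $\kappa_{j-1}$ to $\kappa_j$ by Lemma 6 with $\eta=2^{-j}$. Conditionally on $S$, concatenate these pieces into one Markov chain $(W_k)$. Concatenation preserves the joint law of $S$ and each link, so (2) is finite. In particular, $\sum_k\mathbb Ed_k<\infty$. Since $T$ is complete, $W_k$ converges a.s. to some $V'$, and $\mathbb Ed(W_k,V')\to0$.

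Let $E\in\mathcal F_m$ for some $m$, and let $\varphi$ be a bounded Lipschitz function with $\varphi(t_0)=0$. The process $\mathbf 1_E(S)\varphi(t)$ is a multiple of an element of $\mathcal B$. Passing to the limit along the endpoints of the pieces gives
$$\mathbb E[\mathbf 1_E(S)\varphi(V')]=\mathbb E[\mathbf 1_E(S)\varphi(V)].$$
Thus $(S,V')$ and $(S,V)$ have the same law. Using the conditional law of the chain given $(S,V')$, we obtain a chain for $V$ with the same finite chained information. ∎

## D The converse

*Proof of Theorem 3.* Let $\mathcal Y$ be the set of pointwise sums $Y=\sum_nb_nY^n$, with values in $[0,\infty]$, where $0\le Y^n\in\mathcal B$, $b_n\ge0$ and $\sum_nb_n\le1$. This set is closed under countable convex combinations. Hence
$$p\triangleq\sup_{Y\in\mathcal Y}\mathbb P[Y_W=\infty]$$
is attained, by a combination with positive weights of a maximizing sequence. Let $Y$ attain it, and let $A\triangleq\{(s,t):Y(t,s)<\infty\}$.

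Let $W^A$ be the algorithm in (a). Suppose that $\{X_{W^A}:X\in\mathcal B\}$ is not bounded in probability. Then there are $\eta>0$ and $X^n\in\mathcal B$ with $\mathbb P[|X^n_{W^A}|\ge2^n]\ge\eta$ for all $n\ge1$. These events are contained in $\{(S,W)\in A\}$, because $X^n_{t_0}=0$. With probability at least $\eta$, infinitely many of them occur. Therefore
$$\tfrac12Y+\sum_{n\ge1}2^{-n-1}|X^n|\in\mathcal Y$$
is infinite at $W$ with probability at least $p+\eta$, which is impossible. Proposition 1 now gives (a).

For each fixed $t$, we have $\mathbb EY_t\le d(t,t_0)$, so $Y_t$ is finite a.s. Fatou's lemma gives $\|Y\|\le1$. Hence $X_t\triangleq c_0(Y_t-\mathbb EY_t)$, set to zero where $Y_t=\infty$, is a subgaussian process with $X_{t_0}=0$. Given $J$, for all large $m$ the processes $Y^1,\dots,Y^J$ are $\mathcal F_m$-measurable. For such $m$,
$$X^{(m)}(t,s)\ge c_0\Big(\sum_{n\le J}b_nY^n(t,s)-d(t,t_0)\Big)\qquad\text{for all }(s,t).$$
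Letting $m\to\infty$ and then $J\to\infty$ proves (b). ∎

*Proof of Theorem 2.* By Theorem 1, (a) implies (b) and (c).

If (d) fails, there are $\eta>0$ and continuous subgaussian processes $X^n$ with $\mathbb P[|X^n_W-X^n_{t_0}|\ge n]\ge\eta$ for all $n$. The processes $(X^n-X^n_{t_0})/n$ then violate (c). So (c) implies (d).

Finally, suppose that $W$ is not chainable, and take $A$ and $X$ from Theorem 3. Then $\mathbb P[(S,W)\notin A]>0$. The processes $X^{(m)}$ are continuous and subgaussian, they vanish at $t_0$, and $X^{(m)}_W\to+\infty$ with positive probability. Thus both (b) and (d) fail. ∎
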